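# Covariate Balance with the Optimal Robustness Trade-off under Complex Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that balances covariates gains precision when they predict the outcome and can lose precision when they do not. For two equally likely arms, the Gram–Schmidt Walk design controls both effects through a ridge regression bound. We prove that this bound holds with unchanged constants for any number of arms, for continuous treatments, and for arbitrary assignment probabilities. The constants are optimal. Our design embeds the treatments, aggregates all imbalances into one Hilbert–Schmidt penalty, and repeatedly solves a penalized empirical likelihood problem. We also determine the balance–robustness frontier for $K$ equally likely arms up to an absolute constant. If no variance may exceed $1+\delta$ times its value under independent assignment, the best attainable imbalance between two arms is of order $1+1/(K\delta)$.

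## 1 Introduction

The design of a randomized experiment involves a compromise between covariate balance and protection against outcomes that the covariates fail to explain (Efron, 1971). Harshaw et al. (2024) made this compromise quantitative for two arms. For covariates in the unit ball and any $\alpha>0$, their Gram–Schmidt Walk (GSW) design has worst-case variance at most $1+\alpha$ times that of independent fair coins. The covariance of the covariate imbalance is at most $(1+1/\alpha)I$, regardless of the sample size and dimension.

Many experiments have more arms, unequal probabilities, or a continuum of doses, and the known guarantees are then weaker. Trees of two-arm splits have been analyzed with logarithmic losses (Arbour et al., 2022). For unequal probabilities, the GSW bound can be far above the variance of independent assignment (Rao and Zhang, 2025). Guo et al. (2025) ask how to balance covariates over many arms or a continuum of arms, and obtain locally optimal designs. The strongest general bound we know of is due to Ercan (2026, Theorem 1.6). It has the constants $(5.569,\,8.152)$, where the two-arm design attains $(2,2)$ and every other pair $(1+\alpha,\,1+1/\alpha)$.

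The following question has therefore remained open: *what does covariate balance cost in robustness when treatments are complex, and how does the cost depend on the number of arms?*

We answer it, measuring imbalance as Liang and Zhang (2026) do in observational representation learning. They replace $\binom K2$ pairwise constraints by a single dependence penalty between covariates and embedded treatments. We use a penalized problem, similar in form to theirs, to generate each step of a randomization, and its analysis rests on a profile criterion. (Appendix A discusses earlier work.) We contribute the following. (1) We extend the GSW variance bound to all treatment spaces and assignment probabilities, and characterize exactly which constants are attainable. (2) We give sampling algorithms whose guarantees do not involve $K$. (3) We show that the frontier under equal allocation is $\Theta(1+1/(K\delta))$, so that many arms make robustness cheaper.

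## 2 Framework

There are $n$ units. Unit $i$ receives a treatment $T_i\in\mathcal T$ with a prescribed law $\pi_i$. A *design* is a joint law of $(T_1,\dots,T_n)$ with these marginals. For real functions $f_i\in L^2(\pi_i)$, put
$$F=\sum_{i=1}^n f_i(T_i).$$
If $Y_i(t)$ are fixed potential outcomes and $f_i=w_iY_i/n$, then $F$ is the Horvitz–Thompson estimator of $n^{-1}\sum_i\int w_iY_i\,d\pi_i$. It is unbiased under every design. The outcomes are unknown, so one design must control $\operatorname{Var}F$ for all $f$.

**Treatment aggregation.** Let $X_i$ be the covariate vector or kernel feature of unit $i$, with $\|X_i\|\le1$. Given a treatment embedding $e$, set $\psi_i(t)=X_i\otimes e(t)$. When $\sum_iX_i=0$,
$$\mathrm{HSIC}_n=\Big\|\frac1n\sum_i\psi_i(T_i)\Big\|^2$$
is the empirical Hilbert–Schmidt independence criterion (Gretton et al., 2005). We allow general features $\psi_i$ and define the ridge loss
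$$L_\alpha(f)=\min_{\beta}\Big\{\sum_i\operatorname{Var}_{\pi_i}\big(f_i-\langle\beta,\psi_i\rangle\big)+\frac{\|\beta\|^2}{\alpha}\Big\}.$$

**Remark 2.1 (The two-arm benchmark).** Take $\mathcal T=\{\pm1\}$, fair marginals, and $\psi_i(t)=tX_i$. Harshaw et al. (2024) prove that GSW satisfies $\operatorname{Cov}(T)\preceq(\phi I+(1-\phi)XX^\top)^{-1}$, where $X$ has rows $X_i$. With $\phi=1/(1+\alpha)$, this says exactly that $\operatorname{Var}F\le(1+\alpha)L_\alpha(f)$ for all $f$.

**The frontier under equal allocation.** Let $\mathcal T=\{1,\dots,K\}$ and $M_k=\sum_{i:T_i=k}X_i$. Call a design

- *$\delta$-robust* if $\operatorname{Var}F\le(1+\delta)\sum_i\operatorname{Var}_{\pi_i}(f_i)$ for all $f$;
- *$\gamma$-balanced* if $\operatorname{Cov}(M_j-M_k)\preceq\gamma I$ for all $j\ne k$.

Let $\gamma^\star(K,\delta)$ be the infimum of the $\gamma$ for which every finite list of covariates in a Euclidean unit ball admits a design with uniform marginals and both properties.

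**Assumption 2.2.** (i) $\mathcal T$ is a Polish space and each $\pi_i$ is a Borel probability measure. (ii) Each $\psi_i$ is a Borel map into a common separable real Hilbert space. (iii) $\|\psi_i(s)-\psi_i(t)\|\le2$ for all $i,s,t$.

Assumption 2.2 is in force throughout.

## 3 Theoretical Analysis

We first state the general bound, then construct a design that attains it, and then turn to the dependence on $K$. The proofs are in Appendix C.

### 3.1 A Multi-Treatment Variance Bound with Optimal Constants

**Theorem 3.1 (Sharp bound).** For every $\alpha>0$ there is a design such that
$$\operatorname{Var}F\le(1+\alpha)L_\alpha(f)\qquad\text{for all }f.\tag{1}$$
More precisely, let $A,B>0$. Every instance admits a design with
$$\operatorname{Var}F\le A\sum_i\operatorname{Var}_{\pi_i}\big(f_i-\langle\beta,\psi_i\rangle\big)+B\|\beta\|^2\qquad\text{for all }f,\beta\tag{2}$$
if and only if $1/A+1/B\le1$. The condition is necessary for each fixed $n\ge1$ and each fixed number of arms $K\ge2$.

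Taking $\beta=0$ shows that the design in (1) is $\alpha$-robust. The comparison is with independent assignment at the same marginals, however unequal they are. Taking $f_i$ linear in the features controls all three kinds of imbalance considered by Liang and Zhang.

**Corollary 3.2 (Pairwise, one-vs-all and aggregated balance).** Consider a design satisfying (1) with $\psi_i(t)=X_i\otimes e(t)$.

(i) Suppose there are $K$ arms and $e(t)$ is $\sqrt2$ times the $t$-th standard basis vector. Then every $M_j-M_k$ and every $M_k-\frac1{K-1}\sum_{l\ne k}M_l$ has covariance at most $(1+1/\alpha)I$.

(ii) Suppose the marginals are equal and $\sum_iX_i=0$. With $C=\sum_i\operatorname{Cov}_{\pi_i}(\psi_i)$,
$$\mathbb E\,\mathrm{HSIC}_n\le\frac{1+\alpha}{n^2}\operatorname{tr}\big[C(I+\alpha C)^{-1}\big].$$

Thus all $\binom K2$ pairs of arms receive the two-arm guarantee at once. The bound in (ii) is at most $(1+1/\alpha)\operatorname{rank}(C)/n^2$. Independent assignment gives $\operatorname{tr}(C)/n^2$, which is typically of order $1/n$.

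### 3.2 Attaining the Bound by Penalized Projection

Let $|\mathcal T|=K<\infty$. A *state* $q=(q_1,\dots,q_n)$ is a list of distributions on $\mathcal T$. Write $m(q)=\sum_i\mathbb E_{q_i}\psi_i$. Choose a *pivot* $p$ such that $q_p$ is not a point mass, and solve
$$q'\in\arg\min_u\ \sum_{i\ne p}\mathrm{KL}(q_i\,\|\,u_i)+\frac\alpha2\,\|m(q)-m(u)\|^2.\tag{3}$$
The minimum is over states with $\operatorname{supp}u_i\subseteq\operatorname{supp}q_i$ for all $i$ and $\operatorname{supp}u_p\ne\operatorname{supp}q_p$.

The pivot must give up an arm, and the other units adjust their probabilities to offset the resulting aggregated imbalance. Fixing the discarded arm makes the problem convex, so (3) consists of at most $K$ convex programs.

**Lemma 3.3 (Score identities).** A minimizer of (3) exists. Put $\theta=m(q)-m(q')$ and $g_i=\langle\theta,\psi_i\rangle$. Then:

(a) $\mathbb E_{q_i}r-\mathbb E_{q_i'}r=-\alpha\operatorname{Cov}_{q_i'}(r,g_i)$ for every $i\ne p$ and every function $r$;

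(b) $g_p$ is constant on $\operatorname{supp}q_p'$;

(c) $\kappa:=\|\theta\|^2+\alpha\sum_i\operatorname{Var}_{q_i'}(g_i)\le1$.

The order of the arguments in the divergence matters. It makes the covariances in (a) refer to the new state $q'$, so the effect of a large move on the ridge loss can be computed exactly. Part (c) gives the sharp constant.

> **Algorithm 1: Aggregated Balancing Walk**
>
> **Input:** marginals $\pi_i$, features $\psi_i$, weight $\alpha>0$, step cap $\eta\in(0,1]$.
>
> Start from $q=\pi$. While some $q_p$ is not a point mass:
> 1. Take the first such $p$ as pivot and solve (3).
> 2. Let $h$ be the largest number in $(0,\eta]$ for which $q''=q+h(q-q')$ is nonnegative.
> 3. Move to $q'$ with probability $h/(1+h)$, and to $q''$ otherwise.
>
> **Output:** the treatments on which the $q_i$ are concentrated.

**Theorem 3.4 (Guarantee for the walk).** Algorithm 1 stops after at most $(1+1/\eta)\,n(K-1)$ iterations in expectation. Its output has marginals $\pi_i$, and for all $f$,
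$$\operatorname{Var}F\le(1+\alpha+\alpha\eta)\,L_\alpha(f).$$
Moreover, $\mathbb P(|F-\mathbb EF|>5k\sigma)\le4^{-k}$ for every integer $k\ge1$, where
$$\sigma^2=(1+\alpha+\alpha\eta)\min_\beta\Big\{\frac14\sum_i\operatorname{osc}\big(f_i-\langle\beta,\psi_i\rangle\big)^2+\frac{\|\beta\|^2}\alpha\Big\}$$
and $\operatorname{osc}$ denotes the maximum minus the minimum.

### 3.3 The Frontier and Its Scaling with $K$

Theorem 3.1 is sharp over all marginals and embeddings. For equally likely arms, a second design does better by a factor of order $K$ when $\delta$ is small.

**Theorem 3.5 (The $K$-arm frontier).** For all $K\ge2$ and $\delta>0$,
$$\frac12\max\Big\{1,\frac1{K\delta}\Big\}\ \le\ \gamma^\star(K,\delta)\ \le\ \min\Big\{1+\frac1\delta,\ 4+\frac8{K\delta}\Big\}.$$
Furthermore, there is a design with uniform marginals, sampled by solving at most $n(K-1)$ linear systems, such that for all $f$ and all vectors $b_1,\dots,b_K$,
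$$\operatorname{Var}F\le(1+\delta)\sum_i\operatorname{Var}_{t\sim\pi_i}\big(f_i(t)-\langle b_t,X_i\rangle\big)+\Big(2+\frac4{K\delta}\Big)\sum_{t=1}^K\|b_t\|^2.\tag{4}$$

The bounds on $\gamma^\star$ differ by a factor of at most $24$. At $\delta=1/K$, every pair of arms has imbalance covariance at most $12I$, while no Horvitz–Thompson estimator has its variance inflated by more than a factor $1+1/K$.

## 4 Worked Examples

The numbers in this section are evaluations of the theorems.

**Many arms.** Allow a one percent increase in worst-case variance, so $\delta=0.01$. Theorem 3.5 gives the following bounds, valid for all sample sizes and dimensions.

| $K$ | 2 | 4 | 20 | 100 |
|---|---|---|---|---|
| Upper bound on $\gamma^\star$ | 101 | 101 | 44 | 12 |
| Lower bound on $\gamma^\star$ | 25 | 12.5 | 2.5 | 0.5 |

Under independent assignment the imbalance can be $2n/K$.

**Rare treatments.** Let $T_i\in\{\pm1\}$ with $\mathbb P(T_i=1)=0.01$, as in Rao and Zhang (2025). Independent assignment has $\operatorname{Cov}(T)=0.0396\,I$. At imbalance bound $2I$, the GSW guarantee is $\operatorname{Cov}(T)\preceq2I$. Theorem 3.1 gives $\operatorname{Cov}(T)\preceq0.0792\,I$ at the same imbalance bound.

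**General treatment spaces.** In our normalization, Ercan (2026, Theorem 1.6) proves (2) with $(A,B)=(5.569,\,8.152)$ for a common marginal and feature map. At the same $B$, Theorem 3.1 gives $A=1.14$.

## 5 Continuous Extension and Geometry

### 5.1 A Closed-Form Design

Theorem 3.1 reaches continuous treatments through a limit. When the permitted variance inflation is at most $25\%$, a direct construction is available.

Start from $q=\pi$. For $p=1,\dots,n$, draw $T_p\sim q_p$ and compute
$$S=I+\alpha\sum_{i>p}\operatorname{Cov}_{q_i}(\psi_i),\qquad\theta=S^{-1}\big(\psi_p(T_p)-\mathbb E_{q_p}\psi_p\big).$$
Replace $q_p$ by the point mass at $T_p$, and for $i>p$ update
$$q_i(dt)\leftarrow\big(1-\alpha\langle\theta,\psi_i(t)-\mathbb E_{q_i}\psi_i\rangle\big)\,q_i(dt).\tag{5}$$

**Theorem 5.1 (One-pass design).** For $0<\alpha\le1/4$, this procedure defines a design satisfying (1).

### 5.2 Coupling Bounded Random Vectors

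Letting $\alpha\to\infty$ gives a purely geometric statement.

**Corollary 5.2.** Any finitely many laws on a separable Hilbert space, each supported on a set of diameter at most $2$, have a coupling whose sum has covariance at most $I$.

A single fair sign already has variance $1$. Hence the best universal bound for a sum of any number of vectors equals the best bound for one vector.

## 6 Conclusion

The two-arm ridge guarantee extends without loss to arbitrary treatments and assignment probabilities. Under equal allocation, the cost of robustness falls in proportion to the number of arms.

Several limitations remain. Our tail bound is exponential, whereas two-arm GSW is sub-Gaussian. Group sizes are random. Theorem 3.4 counts exact solutions of convex programs and does not address finite precision. The exact value of $\gamma^\star(K,\delta)$ within the range of Theorem 3.5 is open.

## Impact Statement

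This work is theoretical. Its designs may reduce the number of participants needed in experiments with many arms. They make assignments dependent, which must be taken into account when standard errors are computed.

## References

Ambrus, G. and Bozzai, R. Colorful vector balancing. arXiv:2302.10865, 2023.

Arbour, D., Dimmery, D., Mai, T., and Rao, A. Online balanced experimental design. *ICML*, 2022.

Banaszczyk, W. A Beck–Fiala-type theorem for Euclidean norms. *European J. Combin.*, 11, 1990.

Bansal, N., Dadush, D., Garg, S., and Lovett, S. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing*, 15, 2019.

Bondesson, L. and Thorburn, D. A list sequential sampling method suitable for real-time sampling. *Scand. J. Statist.*, 35, 2008.

Chen, Q., Jia, J., and Zhang, P. Balanced and robust multi-treatment experimental designs via randomized differencing. *AISTATS*, 2026.

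Deville, J.-C. and Tillé, Y. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 1998.

Doerr, B. and Srivastav, A. Multicolour discrepancies. *Combin. Probab. Comput.*, 12, 2003.

Efron, B. Forcing a sequential experiment to be balanced. *Biometrika*, 58, 1971.

Ercan, E. Vector balancing in convex order. arXiv:2609.38228, 2026.

Gretton, A., Bousquet, O., Smola, A., and Schölkopf, B. Measuring statistical dependence with Hilbert–Schmidt norms. *ALT*, 2005.

Guo, W., Liang, T., and Toulis, P. Gaussianized design optimization for covariate balance in randomized experiments. arXiv:2502.16042, 2025.

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *JASA*, 119(548):2934–2946, 2024.

Liang, W. and Zhang, Z. Causal representation learning with optimal compression under complex treatments. arXiv:2603.11907, 2026.

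Owen, A. B. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 75, 1988.

Rao, A. B. and Zhang, P. On distributional discrepancy for experimental design with general assignment probabilities. *AISTATS*, 2025.

## Appendix A. Related Work

**Discrepancy and two-arm designs.** The device of moving a pivot while the other units compensate comes from Bansal et al. (2019). The balance–robustness formulation and the ridge form of the bound are due to Harshaw et al. (2024). Rao and Zhang (2025) study unequal probabilities and bound one operator norm by a constant times the better of the Bernoulli value and the GSW bound. This does not keep the variance in every direction close to its Bernoulli value.

**Many arms and general treatments.** Recursive splitting is standard in multicolor discrepancy (Doerr and Srivastav, 2003) and underlies the online design of Arbour et al. (2022). Our proof of Theorem 3.5 also splits recursively, with one arm per stage and a weight that depends on the stage. Chen et al. (2026) obtain very strong multi-arm balance for smooth, well-behaved covariates, whereas our covariates are arbitrary.

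The closest result to Theorem 3.1 is that of Ercan (2026), who obtains a bound of the form (2) by dyadic pairing. Those laws also have convex-order and almost-sure discrepancy properties, which we do not claim. Corollary 5.2 is a distributional relative of the Euclidean balancing theorems of Banaszczyk (1990) and Ambrus and Bozzai (2023).

**Aggregation, likelihood and sampling.** The single imbalance measure on embedded treatments is taken from Liang and Zhang (2026), who do not consider experimental design. Our proofs use none of their theorems. The divergence in (3) is that of empirical likelihood (Owen, 1988). Mean-preserving splits of assignment probabilities go back to Deville and Tillé (1998). The updates in (5) and Lemma B.1 are list-sequential in the sense of Bondesson and Thorburn (2008), with weights chosen here by ridge regression.

## Appendix B. Theoretical Supplement

### B.1 Standard facts

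**(F1)** Under any law, $\operatorname{Var}(g)\le\operatorname{osc}(g)^2/4$. In particular, $\operatorname{Var}\langle b,\psi_i\rangle\le\|b\|^2$.

**(F2)** If a random distribution $q^+$ has mean $q$, then
$$\mathbb E\operatorname{Var}_{q^+}(g)=\operatorname{Var}_q(g)-\operatorname{Var}(\mathbb E_{q^+}g).$$

**(F3)** For $A,B>0$, we have $(x+y)^2\le(1/A+1/B)(Ax^2+By^2)$.

**(F4)** Let $Z_s$ be a martingale with deterministic $Z_0$ that converges in $L^2$ to $F$. Let $V_s\ge0$ be adapted, with deterministic $V_0$. Write $\mathbb E_s$ for conditional expectation at time $s$. If
$$\mathbb E_s(Z_{s+1}-Z_s)^2\le c\,(V_s-\mathbb E_sV_{s+1})\quad\text{for all }s,$$
then $\operatorname{Var}F\le cV_0$. This follows by summing over $s$, since the increments are orthogonal.

### B.2 Selecting one arm

**Lemma B.1.** Let $\|X_i\|\le1$, $a\in(0,1]$ and $s\in(0,1)$. Define
$$d(u)=\frac{u(1-u)}{1-a\,u(1-u)}.$$
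There is a random $z\in\{0,1\}^n$ with $\mathbb Ez_i=s$ such that, for all $y\in\mathbb R^n$ and all $b$,
$$\operatorname{Var}\Big(\sum_iy_iz_i\Big)\le d(s)\sum_i\big(y_i-\langle b,X_i\rangle\big)^2+\frac{\|b\|^2}a.$$

*Proof.* **Step 1: Properties of $d$.** With $v=u(1-u)$, differentiation gives
$$d''(u)=\frac{2(a-1-3av)}{(1-av)^3}\le0,$$
so $d$ is concave on $[0,1]$. For $u>0$, the inequality $a\,d(u)\le u$ is equivalent to $a(1-u^2)\le1$, which holds. By symmetry, $a\,d(u)\le\min(u,1-u)$.

**Step 2: Construction.** Start with $u_i=s$. At step $p=1,\dots,n$, put $S=I+a\sum_{i>p}d(u_i)X_iX_i^\top$ and draw $z_p\sim\mathrm{Bernoulli}(u_p)$. Update
$$u_i\leftarrow u_i-a\,d(u_i)\,\langle X_i,S^{-1}X_p\rangle\,(z_p-u_p)\qquad(i>p),$$
and then set $u_p=z_p$. For $i>p$, the change has size at most $a\,d(u_i)$, so $u_i$ stays in $[0,1]$. Each $u_i$ is a martingale, and hence $\mathbb Ez_i=s$.

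**Step 3: Variance.** Just before step $p$, define
$$G(b)=\sum_{i>p}d(u_i)\big(y_i-\langle b,X_i\rangle\big)^2+\frac{\|b\|^2}a,\qquad V_p=\min_b\Big\{d(u_p)\big(y_p-\langle b,X_p\rangle\big)^2+G(b)\Big\},$$
and let $V_{n+1}=0$. The minimizer of $G$ is $b_0=aS^{-1}\sum_{i>p}d(u_i)y_iX_i$, and $G(b)\ge G(b_0)+\|b-b_0\|^2/a$.

Put $\rho=y_p-\langle b_0,X_p\rangle$. The martingale $\sum_iy_iu_i$ changes by $(z_p-u_p)\rho$, which has conditional variance $u_p(1-u_p)\rho^2$. Since $|\langle b-b_0,X_p\rangle|\le\|b-b_0\|$,
$$V_p-G(b_0)\ge\min_{\tau\in\mathbb R}\Big\{d(u_p)(\rho-\tau)^2+\frac{\tau^2}a\Big\}=\frac{d(u_p)\rho^2}{1+a\,d(u_p)}=u_p(1-u_p)\rho^2.$$
Evaluating the next criterion at $b_0$ and using the concavity of $d$ shows that the conditional mean of $V_{p+1}$ is at most $G(b_0)$. Now apply (F4) with $c=1$. ∎

## Appendix C. Proofs for Sections 3 and 5

For a fixed $f$ and a state $q$, write
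$$Z(q)=\sum_i\mathbb E_{q_i}f_i,\qquad Q_q(\beta)=\alpha\sum_i\operatorname{Var}_{q_i}\big(f_i-\langle\beta,\psi_i\rangle\big)+\|\beta\|^2,\qquad V(q)=\min_\beta Q_q(\beta).$$
The profile criterion $V$ is nonnegative, and $V(\pi)=\alpha L_\alpha(f)$. None of the designs depends on $f$.

### C.1 Proof of Lemma 3.3 (score identities)

The feasible set is compact. The objective is lower semicontinuous and is finite at any feasible point with $u_i=q_i$ for $i\ne p$. So a minimizer exists, and finiteness forces $\operatorname{supp}q_i'=\operatorname{supp}q_i$ for $i\ne p$.

**Step 1: First-order conditions.** Fix $i$ and $r$, and put $\bar r=r-\mathbb E_{q_i'}r$. Replacing $q_i'$ by $(1+s\bar r)q_i'$ is feasible for small $s$ of either sign. At $s=0$, the derivative of the penalty is $-\alpha\operatorname{Cov}_{q_i'}(r,g_i)$.

If $i\ne p$, the derivative of the divergence is $-\mathbb E_{q_i}\bar r$. The two derivatives sum to zero, which gives (a). If $i=p$, there is no divergence term, so $\operatorname{Cov}_{q_p'}(r,g_p)=0$. Taking $r=g_p$ gives (b).

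**Step 2: An identity for $\kappa$.** By the definition of $\theta$,
$$\|\theta\|^2=\sum_i\big(\mathbb E_{q_i}g_i-\mathbb E_{q_i'}g_i\big).$$
Applying (a) with $r=g_i$, together with (b), gives $\kappa=\mathbb E_{q_p}g_p-\mathbb E_{q_p'}g_p$.

Let $U=\operatorname{supp}q_p'$ and $w=q_p(U)\in(0,1)$. The function $g_p$ is constant on $U$ and differs from this constant by at most $2\|\theta\|$ elsewhere. Hence
$$\kappa\le2(1-w)\|\theta\|.$$

**Step 3: Comparison with the opposite move.** Let $u_p=q_p(\cdot\mid U^c)$ and $u_i=q_i$ for $i\ne p$. This state is feasible and has zero divergence. Also
$$m(q)-m(u)=w\big(\mathbb E_{q_p}[\psi_p\mid U]-\mathbb E_{q_p}[\psi_p\mid U^c]\big)$$
has norm at most $2w$. Since $q'$ is optimal and divergences are nonnegative, $\|\theta\|\le2w$. Therefore $\kappa\le4w(1-w)\le1$. ∎

### C.2 Proof of Theorem 3.4 (the walk)

**Step 1: Termination and marginals.** The number $h$ exists because $q'$ vanishes wherever $q$ does. The next state is $q^+=q+\xi(q-q')$, where $\xi\in\{-1,h\}$ satisfies $\mathbb E\xi=0$ and $\mathbb E\xi^2=h$.

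Supports never grow. If $h<\eta$, both outcomes remove a support point. If $h=\eta$, a support point is removed with probability at least $\eta/(1+\eta)$. At most $n(K-1)$ points can be removed, which proves the iteration bound. Each $q_i$ is a bounded martingale ending at the point mass on $T_i$, so $T_i\sim\pi_i$.

**Step 2: The move to $q'$.** Fix any $\beta$, and put
$$r_i=f_i-\langle\beta,\psi_i\rangle,\qquad a_i=\mathbb E_{q_i}r_i-\mathbb E_{q_i'}r_i,\qquad D=\langle\beta,\theta\rangle+\sum_{i\ne p}a_i.$$
Then
$$Z(q)-Z(q')=a_p+D.\tag{6}$$
By Lemma 3.3(a) and (b),
$$D=\langle\beta,\theta\rangle-\alpha\sum_{i=1}^n\operatorname{Cov}_{q_i'}(r_i,g_i).$$
Expanding the squares gives $Q_{q'}(\beta-s\theta)=Q_{q'}(\beta)-2sD+s^2\kappa$. Taking $s=D$ and using Lemma 3.3(c), we obtain
$$0\le V(q')\le Q_{q'}(\beta)-D^2.\tag{7}$$

**Step 3: The variance.** Condition on $q$ and let $\beta$ minimize $Q_q$. By (F2),
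$$\mathbb EQ_{q^+}(\beta)=V(q)-\alpha h\sum_ia_i^2.$$
Use (7) when $q^+=q'$, and $V(q'')\le Q_{q''}(\beta)$ otherwise. This gives
$$V(q)-\mathbb EV(q^+)\ge h\Big(\alpha a_p^2+\frac{D^2}{1+h}\Big).$$
By (6), (F3) and $h\le\eta$,
$$\mathbb E\big(Z(q^+)-Z(q)\big)^2=h(a_p+D)^2\le\Big(\frac1\alpha+1+\eta\Big)\big(V(q)-\mathbb EV(q^+)\big).\tag{8}$$
Fact (F4) now yields $\operatorname{Var}F\le(1/\alpha+1+\eta)\,\alpha L_\alpha(f)$, as claimed.

**Step 4: The tail.** We may assume $\sigma>0$. Let $\ell$ be the minimum in the definition of $\sigma^2$, attained at $\beta^*$. By (F1), $Q_q(\beta^*)\le\alpha\ell$ in every state. By (8), the conditional variance of $F$ at any stopping time is therefore at most $\sigma^2$.

Apply Step 2 with $\beta^*$. We have $|a_p|\le\operatorname{osc}(r_p)\le2\sqrt\ell\le2\sigma$, and (7) gives $|D|\le\sqrt{\alpha\ell}\le\sigma$. Since $|\xi|\le1$, every increment of $Z$ has size at most $3\sigma$.

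Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $|Z-Z_{\tau_k}|\ge2\sigma$. On $\{\tau_k<\infty\}$, Doob's maximal inequality bounds the conditional probability of $\tau_{k+1}<\infty$ by $1/4$. Each completed excursion moves $Z$ by at most $5\sigma$. Hence $|F-\mathbb EF|>5k\sigma$ implies $\tau_k<\infty$, an event of probability at most $4^{-k}$. ∎

### C.3 Proof of Theorem 3.1 (sharp bound) and Corollary 5.2

**Step 1: Compactness.** The set of designs is tight and weakly closed, so it is weakly compact. Under every design $\mu$,
$$\Big\|\sum_i(f_i-\tilde f_i)(T_i)\Big\|_{L^2(\mu)}\le\sum_i\|f_i-\tilde f_i\|_{L^2(\pi_i)}.$$
Bounded continuous functions are dense in $L^2(\pi_i)$. The standard deviation of $F$ is thus a uniform limit of weakly continuous functions of the design, and is itself weakly continuous.

**Step 2: Discretization.** Take increasing finite Borel partitions $\mathcal P_N$ that generate the Borel sets of $\mathcal T$. Let $f_i^N$ and $\psi_i^N$ be the conditional means given $\mathcal P_N$ under $\pi_i$. On cells of positive mass, $\psi_i^N$ has diameter at most $2$.

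Run Algorithm 1 on these cells with $\eta=1/N$. Then draw the $T_i$ independently from the laws $\pi_i$ conditioned on the selected cells. This defines a design $\mu_N$. Conditional expectation does not increase variance, so $\operatorname{Var}(f_i^N-\langle\beta,\psi_i^N\rangle)\le\operatorname{Var}(f_i-\langle\beta,\psi_i\rangle)$ under $\pi_i$. Theorem 3.4 and the law of total variance give
$$\operatorname{Var}_{\mu_N}F\le\Big(1+\alpha+\frac\alpha N\Big)L_\alpha(f)+\sum_i\|f_i-f_i^N\|_{L^2(\pi_i)}^2.$$
The last sum tends to zero by martingale convergence. By Step 1, any weak limit point of $(\mu_N)$ satisfies (1) for every $f$.

**Step 3: The attainable constants.** If $1/A+1/B\le1$, take $\alpha=A-1>0$. Then $B\ge1+1/\alpha$, so (1) implies (2).

Conversely, let $\pi_1$ give mass $1/2$ to arm $1$. Let $f_1=\psi_1$ equal $1$ on that arm and $-1$ on the others, and let $f_i=\psi_i=0$ for $i>1$. Every design has $\operatorname{Var}F=1$, so (2) requires
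$$1\le\min_{\beta\in\mathbb R}\{A(1-\beta)^2+B\beta^2\}=\frac1{1/A+1/B}.$$

**Step 4: The corollary.** Let $\psi_i$ be the identity on the support of the $i$-th law, and a fixed point of that support elsewhere. By (1), for each $\alpha$ there is a coupling with $\operatorname{Var}\langle\beta,\sum_iT_i\rangle\le(1+1/\alpha)\|\beta\|^2$ for all $\beta$. Take a weak limit point as $\alpha\to\infty$ and use Step 1. ∎

### C.4 Proof of Corollary 3.2 (three kinds of balance)

For (i), let $\beta=\frac12\sum_tb_t\otimes e(t)$. Then $\langle\beta,\psi_i(t)\rangle=\langle b_t,X_i\rangle$ and $\|\beta\|^2=\frac12\sum_t\|b_t\|^2$. By (1),
$$\operatorname{Var}\Big(\sum_t\langle b_t,M_t\rangle\Big)\le\frac{1+1/\alpha}2\sum_t\|b_t\|^2.$$
A pairwise contrast in direction $b$ has $\sum_t\|b_t\|^2=2\|b\|^2$. A one-vs-all contrast has $\sum_t\|b_t\|^2=\frac K{K-1}\|b\|^2\le2\|b\|^2$.

For (ii), take $f_i=\langle b,\psi_i\rangle$. Then
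$$L_\alpha(f)=\min_\beta\Big\{\langle b-\beta,C(b-\beta)\rangle+\frac{\|\beta\|^2}\alpha\Big\}=\langle b,C(I+\alpha C)^{-1}b\rangle.$$
The vector $\sum_i\psi_i(T_i)$ has mean zero. Sum (1) over an orthonormal basis of vectors $b$. ∎

### C.5 Proof of Theorem 3.5 (the frontier)

**Step 1: Selecting the arms one at a time.** For $j=2,\dots,K$, define
$$v_j=\frac{j-1}{j^2},\qquad\frac1{a_j}=1+\frac{2v_j}\delta\sqrt{\frac jK},\qquad\varepsilon_j=\frac{a_jv_j}{1-a_jv_j}.$$
Let $R_K$ contain all units. For $j=K,\dots,2$, apply Lemma B.1 to $R_j$ with $s=1/j$ and $a=a_j$. Assign the selected units to arm $j$ and call the remainder $R_{j-1}$. Assign $R_1$ to arm $1$.

By induction, $\mathbb P(i\in R_j)=j/K$, so the marginals are uniform. Each stage solves at most $n$ linear systems. At stage $j$, the coefficient in Lemma B.1 is $d(1/j)=v_j(1+\varepsilon_j)$.

**Step 2: The average variance of an arm total.** For $y\in\mathbb R^n$, let $A_k(y)=\sum_{i:T_i=k}y_i$, and define the bilinear form
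$$\Gamma(y,y')=\frac1{K-1}\sum_k\operatorname{Cov}\big(A_k(y),A_k(y')\big).$$
Let $\zeta_j=\sum_{i\in R_j}y_i(z_i-1/j)$, where $z$ is the selection at stage $j$. That stage changes the conditional mean of $A_j(y)$ by $\zeta_j$. It changes the conditional mean of $A_k(y)$ by $-\zeta_j/(j-1)$ for $k<j$, and leaves the others fixed. Orthogonality of martingale increments gives
$$\Gamma(y,y)=\frac1{K-1}\sum_{j=2}^K\frac j{j-1}\,\mathbb E\zeta_j^2.$$
For any $b$, Lemma B.1 applied conditionally on $R_j$ gives
$$\mathbb E\zeta_j^2\le v_j(1+\varepsilon_j)\,\frac jK\,\|y-Xb\|^2+\frac{\|b\|^2}{a_j}.$$
The definitions in Step 1 imply
$$\frac j{j-1}\,v_j\,\frac jK=\frac1K,\qquad\varepsilon_j\le\frac\delta2\sqrt{\frac Kj},\qquad\frac j{(j-1)a_j}\le2+\frac2{\delta\sqrt{jK}}.$$
Also,
$$\frac1{K-1}\sum_{j=2}^Kj^{-1/2}\le\frac{2(\sqrt K-1)}{K-1}\le\frac2{\sqrt K}.$$
Combining these estimates yields
$$\Gamma(y,y)\le\frac{1+\delta}K\,\|y-Xb\|^2+\Big(2+\frac4{K\delta}\Big)\|b\|^2.\tag{9}$$

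**Step 3: Symmetrization.** Finally, permute the arm labels uniformly at random. All arm totals have the same mean, so $\Gamma$ is unchanged. Now $\operatorname{Cov}(A_k(y),A_l(y'))$ depends on $(k,l)$ only through whether $k=l$. Since $\sum_kA_k(y)$ is constant,
$$\operatorname{Cov}\big(A_k(y),A_l(y')\big)=\Gamma(y,y')\Big(\mathbf 1\{k=l\}-\frac1K\Big).$$
Put $y^k=(f_i(k))_{i\le n}$, and let $\bar y$ and $\bar b$ be the averages of the $y^k$ and the $b_k$. Since $F=\sum_kA_k(y^k)$,
$$\operatorname{Var}F=\sum_k\Gamma(y^k-\bar y,\ y^k-\bar y).$$
Apply (9) to the $k$-th term with $b=b_k-\bar b$. The residual terms add up to the first term of (4), and $\sum_k\|b_k-\bar b\|^2\le\sum_k\|b_k\|^2$. This proves (4).

Taking all $b_t=0$ shows that the design is $\delta$-robust. Next take $b_j=b$, $b_k=-b$, all other $b_t=0$, and $f_i(t)=\langle b_t,X_i\rangle$. This shows that the design is $(4+8/(K\delta))$-balanced. The bound $1+1/\delta$ follows from Corollary 3.2(i) with $\alpha=\delta$.

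**Step 4: Lower bounds.** Let all covariates equal the scalar $1$. Consider a $\delta$-robust, $\gamma$-balanced design with uniform marginals.

Put $z_i=\mathbf 1\{T_i=1\}-\mathbf 1\{T_i=2\}$. The matrix $\operatorname{Cov}(z)$ has trace $2n/K$ and operator norm at most $2(1+\delta)/K$. Its quadratic form at $n^{-1/2}(1,\dots,1)$ is at most $\gamma/n$. Computing the trace in an orthonormal basis containing this vector gives
$$\frac{2n}K\le\frac\gamma n+(n-1)\frac{2(1+\delta)}K,\qquad\text{that is,}\qquad\gamma\ge\frac{2n}K\big(1-(n-1)\delta\big).$$
The choice $n=\lceil1/(2\delta)\rceil$ gives $\gamma\ge1/(2K\delta)$.

Now take $n=\lfloor K/2\rfloor$ instead. The $M_k$ are nonnegative integers that sum to $n$, so
$$\sum_{j<k}(M_j-M_k)^2=K\sum_kM_k^2-n^2\ge n(K-n)\ge\frac{K^2-1}4.$$
Each difference has mean zero, so the left side has expectation at most $\binom K2\gamma$. Hence $\gamma\ge(K+1)/(2K)\ge1/2$. ∎

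### C.6 Proof of Theorem 5.1 (one-pass design)

Both $\theta$ and $\psi_i(t)-\mathbb E_{q_i}\psi_i$ have norm at most $2$. The factor in (5) therefore lies in $[0,2]$, and it integrates to $1$ under $q_i$. So each $q_i$ remains a probability measure under which $f_i$ is square integrable. Since $\theta$ has conditional mean zero, each $q_i$ is a martingale and $T_i\sim\pi_i$.

Condition on the state $q$ before step $p$, and let $q^+$ be the next state. Define
$$G(b)=\alpha\sum_{i>p}\operatorname{Var}_{q_i}\big(f_i-\langle b,\psi_i\rangle\big)+\|b\|^2.$$
Its minimizer is $b_0=\alpha S^{-1}\sum_{i>p}\operatorname{Cov}_{q_i}(f_i,\psi_i)$, and $G(b)\ge G(b_0)+\|b-b_0\|^2$. By (5), the increment of $Z$ equals $g(T_p)-\mathbb E_{q_p}g$, where $g=f_p-\langle b_0,\psi_p\rangle$.

Let $\beta$ minimize $Q_q$, and put $s^2=\operatorname{Var}_{q_p}(f_p-\langle\beta,\psi_p\rangle)$ with $s\ge0$. Then $V(q)=\alpha s^2+G(\beta)$. By (F1), the triangle inequality and (F3),
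$$\operatorname{Var}_{q_p}(g)\le\big(s+\|\beta-b_0\|\big)^2\le\Big(1+\frac1\alpha\Big)\big(\alpha s^2+\|\beta-b_0\|^2\big)\le\Big(1+\frac1\alpha\Big)\big(V(q)-G(b_0)\big).$$
By (F2), $\mathbb EV(q^+)\le\mathbb EQ_{q^+}(b_0)\le G(b_0)$. Fact (F4) gives
$$\operatorname{Var}F\le(1+1/\alpha)\,V(\pi)=(1+\alpha)L_\alpha(f).\qquad∎$$
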